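\documentclass[a4paper,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\wsp}{{\sc WSP}$(=,\neq,<)$}
\newcommand{\D}{\mathcal{D}}

\title{A Dichotomy for Workflow Satisfiability with Seniority Constraints on Subgraph-Closed Classes of Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Seniority Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem asks for an assignment of authorized users to $k$ steps that meets given constraints. With seniority constraints it is W[1]-hard, but it is fixed-parameter tractable when the Hasse diagram of the user hierarchy has bounded treewidth. We classify the problem on every subgraph-closed class of hierarchies. There are two obstructions: acyclic walls, and clique minors whose branch sets can be traversed with boundedly many changes of direction. If both have order $n^{o(1)}$ in the hierarchies with $n$ users, then after polynomial-time preprocessing every workflow is decided in time $f(k,\varepsilon)n^{1+\varepsilon}$. Otherwise the problem is not fixed-parameter tractable, assuming a non-uniform, almost-everywhere form of $\mathrm{FPT}\ne\mathrm{W[1]}$. Under the same assumption, if only the undirected diagram is restricted to a subgraph-closed class, then the exact limit of tractability is treewidth $n^{o(1)}$.
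\end{abstract}

\section{Introduction}

An organization that automates a business process must say who may carry out each of its steps. It will usually also relate the users of different steps: two steps may need the same user, or different users, or one user who outranks the other. Such rules can conflict. The workflow satisfiability problem (WSP) asks whether they can all be met.

The number $k$ of steps is typically far smaller than the number $n$ of users. One therefore looks for fixed-parameter tractable (FPT) algorithms, which run in time $f(k)n^{O(1)}$ for some function $f$. Wang and Li~\cite{WL} found one for the constraints ``same user'' and ``different users''. Crampton, Crowston, Gutin, Jones and Ramanujan~\cite{CCGJR} added seniority constraints. They gave an FPT algorithm for hierarchies whose Hasse diagram has bounded treewidth, and showed that bounded degeneracy does not suffice. This leaves the question of which hierarchies make seniority constraints tractable.

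We answer this question for all classes of hierarchies that are closed under deleting users and reporting lines. The answer depends on the directions of the arcs. Call a class \emph{thin} if two kinds of subgraph, acyclic walls and zigzag cliques, occur in it only with order $n^{o(1)}$. We prove that WSP is FPT on every thin class (Theorem~\ref{thm:alg}). On every subgraph-closed class that is not thin, it is not FPT unless a non-uniform, almost-everywhere form of $\mathrm{FPT}\neq\mathrm{W[1]}$ fails (Theorem~\ref{thm:hard}). Thin classes include those of treewidth $n^{o(1)}$, and planar hierarchies in which every chain has $n^{o(1)}$ users.

The main work is structural. One seniority constraint can span a path of any length, so sparsity of the diagram is of little direct use. We show that, in a thin class, the whole order is described by paths of length at most two in an auxiliary graph whose shallow minors are all sparse.

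Section~\ref{sec:wsp} defines the problem and thin classes, and reviews earlier work. Section~\ref{sec:structure} shows how to find the two obstructions. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} gives the lower bound and, using the recent polynomial Directed Grid Theorem, extends the classification to hierarchies with cycles.

\paragraph{Terminology and Notation for Graphs}
We write $[t]=\{1,\dots,t\}$. In an acyclic digraph, $u\le v$ means that there is a directed path from $u$ to $v$, and $u<v$ means that also $u\neq v$. Disjoint means vertex-disjoint. A \emph{family} may have repeated members, and a family of paths may include empty ones. The \emph{congestion} of a family is the largest number of members that contain one vertex. Two vertex sets \emph{touch} if they intersect or are joined by an arc. A \emph{depth-$d$ minor} of a graph $G$ is a minor whose branch sets induce subgraphs of radius at most $d$. The largest ratio of edges to vertices in such a minor is denoted $\nabla_d(G)$.

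\section{Workflow Satisfiability}\label{sec:wsp}

A \emph{hierarchy} is an acyclic digraph $D$ on a set $U$ of $n$ users, for instance the Hasse diagram of a seniority order. An instance of \wsp\ consists of a hierarchy, a set $S$ of $k$ steps, a list $L(s)\subseteq U$ for each step, and a set of constraints of the forms $(=,s,s')$, $(\ne,s,s')$ and $(<,s,s')$. A plan $\pi:S\to U$ is \emph{valid} if $\pi(s)\in L(s)$ for all $s$ and, for each constraint, $\pi(s)$ and $\pi(s')$ stand in the stated relation. We must decide whether a valid plan exists. The parameter is $k$. We restrict $D$ to a class $\D$ and leave the lists and constraints arbitrary.

\subsection{Thin Classes}

\begin{definition}
A \emph{wall of order $g$} consists of disjoint directed paths $P_0,\dots,P_g$, its \emph{rows}, and disjoint directed paths $Q_{ij}$ $(i,j\in[g])$, its \emph{rungs}. The rung $Q_{ij}$ runs from $P_{i-1}$ to $P_i$ and has no internal vertex on a row. Each row meets its rungs in the order in which they appear in
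\begin{equation}\label{eq:order}
Q_{11},Q_{21},\dots,Q_{g1},\ Q_{12},\dots,Q_{g2},\ \dots,\ Q_{1g},\dots,Q_{gg}.
\end{equation}
\end{definition}

\begin{definition}
An \emph{$r$-zigzag} is a walk made of at most $r$ directed paths, its \emph{legs}, each traversed forwards or backwards. A vertex set $C$ is an \emph{$r$-cluster} if some vertex of $C$, its \emph{centre}, is joined to every vertex of $C$ by an $r$-zigzag in $D[C]$. An \emph{$r$-zigzag clique of order $t$} consists of $t$ disjoint, pairwise touching $r$-clusters.
\end{definition}

\begin{definition}
A class $\D$ is \emph{thin} if, for all $r$ and $\varepsilon>0$, only finitely many $D\in\D$ (up to isomorphism) contain a wall or an $r$-zigzag clique of order at least $|V(D)|^\varepsilon$.
\end{definition}

A wall of order $g$ has a $g\times g$ grid minor and a directed path on $g$ vertices. A zigzag clique of order $t$ has a $K_t$ minor. Hence classes of treewidth $n^{o(1)}$ are thin. So are classes that exclude a fixed minor and have chains of size $n^{o(1)}$.

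Every $r$-cluster $C$ has a spanning tree, rooted at its centre, in which all paths from the root are $2r$-zigzags. To grow it, alternately attach all vertices that can be reached from the current tree in $D[C]$ and all vertices that can reach it. Each round adds at most one leg, and $2r$ rounds exhaust $C$. We fix such a tree for each cluster.

\subsection{Related Work}

For treewidth $r$, the algorithm of~\cite{CCGJR} takes time $O(nk4^k(r+2+3^{r+1})^k)$. This bound is already $n^{\Omega(k)}$ when $r=\log n$. Later work on WSP treated user-independent and class-independent constraints~\cite{CCGGJ,CGGJW}. Jonsson {\em et al.}~\cite{JLVW} study constraint problems with few variables that are built from a fixed language and unary maps.

WSP is a special case of first-order model checking on coloured posets. For posets of bounded width, Bova {\em et al.}~\cite{BGS} proved that existential model checking is FPT. For graphs, first-order model checking is FPT on nowhere dense classes~\cite{GKS} and, by a recent theorem of Dreier, M\"ahlmann and Toru\'nczyk~\cite{DMT}, on all monadically dependent classes. These are the classes in which no formula, with the help of colours, encodes all graphs.

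Thin classes can lie beyond that boundary. Take users $a_i,b_j,e_{ij}$ for $i,j\in[N]$. For each bit position $p$ and each $\beta\in\{0,1\}$, add a middle user. Link $a_i$ to it if bit $p$ of $i$ equals $\beta$, and link it to $e_{ij}$ if not. Treat the $b_j$ and the index $j$ in the same way, with new middle users. Make each link a directed path with $N$ internal vertices. Deleting the $O(\log N)$ middle users leaves a forest, and every undirected cycle has more than $N$ vertices. So these hierarchies and their subgraphs have treewidth $O(\log n)$. However, among the $a$'s and $b$'s, the user $e_{ij}$ is incomparable with exactly $a_i$ and $b_j$. Colouring some of the $e_{ij}$ thus encodes any bipartite graph.

Our first two lemmas are close to parts of the polynomial Directed Grid Theorem of Campos {\em et al.}~\cite{CILNS} and its second proof by Luo, Pan and Zhao~\cite{LPZ}. Lemma~\ref{lem:lanes} is essentially their grid extraction step. Counting realizable pairings is used in~\cite{CILNS}, and tracking only two paths in~\cite{LPZ}. The alternative between many leaves and a long path of degree-two vertices was used by Leaf and Seymour~\cite{LS}. Lemma~\ref{lem:collide} is a variant of the density theorem of~\cite{CILNS} in which the paths need not form two families of disjoint paths. We prove both lemmas in full. Our algorithm uses hub labels, introduced by Cohen {\em et al.}~\cite{CHKZ}, in the hierarchical form of Abraham {\em et al.}~\cite{ADGW}.

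\section{Walls and Zigzag Cliques}\label{sec:structure}

The goal of this section is Lemma~\ref{lem:sparse}: in a thin class, a family of clusters with low congestion has few touching pairs. Throughout, $D$ is acyclic, and the \emph{time} of a vertex is its position in a fixed topological order.

\begin{lemma}\label{lem:lanes}
There are polynomials $m=m(g)$ and $M=M(g)$ with the following property. Suppose that $D$ has a chain $q_0<\dots<q_M$ and $m$ disjoint directed paths, each of which contains, for every $j\in[M]$, a vertex $x$ with $q_{j-1}\le x<q_j$. Then $D$ contains a wall of order $g$.
\end{lemma}

\begin{proof}
Put $h=g+1$, $m=h(3h+1)(2g+2)$, $K=h^2(h+2g^2)+1$ and $M=2g^2K$. Suppose that there is no wall of order $g$.

Call the given paths \emph{lanes}. For $\ell\in[g^2K]$, the $\ell$th \emph{window} is the interval of the topological order from $q_{2\ell-2}$ up to, but excluding, $q_{2\ell}$. Each lane meets each window in a nonempty subpath. Within a window, the first vertex of any lane reaches the last vertex of any lane, through $q_{2\ell-1}$.

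A \emph{bridge} is a directed path from one lane to another with no internal vertex on a lane. For a run $W$ of consecutive windows, let $\Gamma(W)$ be the undirected graph on the lanes in which two lanes are adjacent if $W$ contains a bridge between them. Every window contains a sequence of bridges leading from any lane to any other. In particular, $\Gamma(W)$ is connected.

\medskip\noindent\emph{Claim 1. If $W$ has $2g^2$ windows, then $\Gamma(W)$ contains a tree with at least $h+1$ leaves.}

Suppose not. Then each layer of a breadth-first search has at most $h$ vertices, so some shortest path has at least $m/h$ vertices. At most $3h$ of these have a neighbour off the path. Otherwise $h+1$ such vertices would be at pairwise distance at least three, and their outside neighbours would be distinct leaves of a tree.

The path therefore has consecutive vertices $y_{-g},\dots,y_g$ with no outside neighbours. In each window, follow bridges from $y_0$ to $y_g$, and stop on first reaching $y_g$ or $y_{-g}$. This shows that the window has bridges $y_{i-1}\to y_i$ for all $i\in[g]$, or bridges $y_{1-i}\to y_{-i}$ for all $i\in[g]$. One alternative holds in $g^2$ windows. Taking one bridge from each, in the order~\eqref{eq:order}, gives a wall. This proves the claim.

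\medskip
A \emph{placement} puts tokens $0,\dots,g$ on distinct lanes. A \emph{transfer} across a run $W$ consists of $h$ disjoint directed paths in $W$, one for each token. Each leads from the first vertex in $W$ of the token's old lane to the last vertex in $W$ of its new lane. Transfers across consecutive runs can be concatenated. We use three kinds.
\begin{enumerate}
\item[(a)] All tokens may stay on their lanes.
\item[(b)] One token may cross a bridge to an empty lane while the others stay.
\item[(c)] Across $h$ windows, the tokens can be moved onto any set of $h$ lanes, in some order. Indeed, a set of fewer than $h$ vertices misses one old lane, one new lane and one window, so Menger's theorem applies.
\end{enumerate}

\noindent\emph{Claim 2. Given a placement, distinct tokens $i,j$ and a run of $K$ windows, there is a transfer across the run such that, in some window, all tokens stay on their lanes and a bridge leads from the lane of $i$ to the lane of $j$.}

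At a boundary between windows, and for a set $T$ of $h$ lanes, consider all placements onto $T$ that can be obtained from the initial one by a transfer. Let $\Lambda(T)$ be the set of pairs (lane of $i$, lane of $j$) that occur in them. Put $\mu=\max_T|\Lambda(T)|$. By (a), the sets $\Lambda(T)$ only grow with time, and $1\le\mu\le h(h-1)$.

Divide the first $K-1$ windows into $h^2$ rounds. Each round consists of $h$ windows followed by a run $W$ of $2g^2$ windows. In some round $\mu$ does not change. Apply (c) to a set that attains the maximum at the start of this round. It follows that $|\Lambda(T)|=\mu$ for every $T$ at the start of $W$. Hence no $\Lambda(T)$ changes during $W$.

Let $W$ contain a bridge from $x\in T$ to $y\notin T$. By (b), replacing $x$ by $y$ maps $\Lambda(T)$ injectively into $\Lambda(T-x+y)$. The two sets have equal size, so this map is a bijection. Thus the system of sets $\Lambda$ is invariant under sliding a token to an empty lane along an edge of $\Gamma(W)$, \emph{in either direction}.

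Let $T$ consist of $h$ leaves of the tree from Claim~1. With a spare leaf, slides realize every permutation of $T$. So $\Lambda(T)$ contains all $h(h-1)$ ordered pairs, and hence so does $\Lambda(T')$ for every $T'$. The next window contains some bridge. We can therefore put $i$ and $j$ on its two lanes, and then let all tokens stay. This proves the claim.

\medskip
Apply Claim~2 to $g^2$ consecutive runs, once for each rung in~\eqref{eq:order}. The paths of the tokens are the rows of a wall of order $g$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:collide}
There is a constant $C\geq1$ with the following property. Let a family of $N$ directed paths in $D$ have congestion at most $\theta N$, and let at least $\rho N^2$ ordered pairs of its members intersect, where $\rho>0$. If $\theta\le(\rho/2g)^C$, then $D$ contains a wall of order $g$.
\end{lemma}

\begin{proof}
Take $m,M$ from Lemma~\ref{lem:lanes}. Put $J=3M$, $\gamma=1/\lceil20J/\rho\rceil$ and $\eta=\gamma^2/(64J)$. Choose $C$ so that the hypothesis implies $\theta\le\eta\gamma^4/m$. By repeating all paths equally often, we may assume that $b=\gamma N$ is an integer.

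Call each intersecting pair $(R,Q)$ a \emph{point}, with \emph{line} $R$ and \emph{column} $Q$. Locate it at a common vertex of $R$ and $Q$. Order the points of each line, and those of each column, along the path, breaking ties arbitrarily.

Cut the points of each line into consecutive \emph{segments} of $b$ points, the last possibly shorter. There are at most $N/\gamma$ segments. Cut the points of each column into consecutive \emph{blocks} of exactly $b$ points, ignoring the remainder. There are at least $(\rho N^2-bN)/b\ge(20J-1)N$ blocks. We write $B'$ for the block that follows $B$ in its column.

\paragraph{Good blocks.}
An ordered pair of segments is \emph{rich} if at least $m\theta N$ columns have a point in the first segment and a later point in the second. A block $B$ is \emph{good} if $B'$ exists and all but at most $\eta b^2$ pairs in $B\times B'$ lie in rich pairs of segments. A column has at most one point in each segment. So the number of blocks that have a successor but are not good is at most
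\[
\frac{(N/\gamma)^2\,m\theta N}{\eta b^2}\le N .
\]
Hence all but at most $2N$ blocks are successors of good blocks.

\paragraph{A sequence of blocks.}
For blocks $A,B$, let $X(A,B)$ be the set of lines that have a point in $A$ and, at least two segments later, a point in $B$. Write $A\to B$ if $|X(A,B)|\ge\gamma^2N/4$.

Any set of $a\ge6N$ blocks contains a pair $A\to B$. To see this, let line $R$ have $d_R$ points in these blocks, so that $\sum_R d_R=ab$. By convexity,
\[
\sum_{A,B}|X(A,B)|\ge\frac12\sum_Rd_R(d_R-3b)\ge\frac12\Big(\frac{a^2b^2}{N}-3ab^2\Big)\ge a^2\,\frac{\gamma^2N}4 .
\]

Let $\mathcal B_0$ be the set of all blocks. Let $\mathcal B_{j+1}$ consist of the good blocks $B$ such that $B'\in\mathcal B_j$ and $B'\to A$ for some $A\in\mathcal B_j$. Fewer than $6N$ members of $\mathcal B_j$ have no arrow into $\mathcal B_j$, so $|\mathcal B_{j+1}|\ge|\mathcal B_j|-8N$. Thus $\mathcal B_{J+1}\neq\emptyset$. We obtain good blocks $B_0,\dots,B_J$ with $B'_{\ell-1}\to B_\ell$ for all $\ell\in[J]$.

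Let $q_\ell$ be the location of the last point of $B_\ell$, and put $X_\ell=X(B'_{\ell-1},B_\ell)$. Each line $R\in X_\ell$ has an \emph{entry} segment, which meets $B'_{\ell-1}$, and a later \emph{exit} segment, which meets $B_\ell$. Let $a_\ell(R)$ be the location of the last point of the entry segment. Then
\[
q_{\ell-1}\le a_\ell(R)\le q_\ell .
\]
If also $q_\ell\le q_{\ell-1}$, then a full segment of every line in $X_\ell$ is located at $q_\ell$. This gives at least $\gamma^3N^2/4$ points there, whereas a vertex carries at most $\theta^2N^2$. Hence
\begin{equation}\label{eq:strict}
q_0<q_1<\dots<q_J .
\end{equation}

\paragraph{Disjoint paths.}
Let $H$ consist of the arcs $uv$ such that $q_{\ell-1}\le u$ and $v\le q_{\ell+1}$ for some $\ell\in[J-1]$. We claim that $H$ has $m$ disjoint directed paths from $\{v:v\le q_1\}$ to $\{v:v\ge q_{J-1}\}$.

Let $Z$ be a set of fewer than $m$ vertices. It meets fewer than $m\theta N$ members of the family. Choose lines $R_\ell\in X_\ell$ independently and uniformly. The probability that some $R_\ell$ meets $Z$ is at most $4Jm\theta/\gamma^2\le1/16$. Since $B_\ell$ is good, the exit segment of $R_\ell$ and the entry segment of $R_{\ell+1}$ form a rich pair, except with probability at most $16\eta/\gamma^2=1/(4J)$.

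So we can choose the lines to avoid $Z$, with all these pairs rich. Each rich pair is joined by a column that avoids $Z$. This gives a directed walk through $a_1(R_1),\dots,a_J(R_J)$ in $H-Z$. The claim follows from Menger's theorem.

Let $2\le j\le J-1$. Each of the $m$ paths has an arc $uv$ such that $u$ is earlier in time than $q_j$ and $v$ is not. By~\eqref{eq:strict}, the index $\ell$ that puts $uv$ in $H$ is $j-1$ or $j$. Therefore $q_{j-2}\le u<q_{j+1}$. Now apply Lemma~\ref{lem:lanes} to the chain $q_0,q_3,\dots,q_{3M}$.\qed
\end{proof}

We use Lemma~\ref{lem:collide} in the following form, with $c=1/C$. Suppose that $D$ has no wall of order $g$. Take two families of $t$ $r$-zigzags, each of congestion at most $\theta t$, and draw $P$ and $Q$ from them independently and uniformly. Then
\begin{equation}\label{eq:collide}
\Pr[P\text{ meets }Q]\le8r^2g\,\theta^c .
\end{equation}
Indeed, the legs, padded with empty paths, form a family of $N=2rt$ paths with congestion at most $\theta N$. We may take $\rho=\Pr[P\text{ meets }Q]/(4r^2)$.

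\begin{lemma}\label{lem:bramble}
Let $C_1,\dots,C_t$ be pairwise touching $r$-clusters with congestion at most $w$. If $t/w\ge(2rs)^{15C^2}$, then $D$ contains a wall of order $s$ or a $(6r+1)$-zigzag clique of order $s$.
\end{lemma}

\begin{proof}
Suppose that there is no such wall. Put $\theta=w/t$ and $\lambda=\theta^{c/3}\ge\theta$. For $x,y\in[t]$, choose a path $P_{xy}$ from the root in the tree of $C_x$, such that the last vertices of $P_{xy}$ and $P_{yx}$ are equal or adjacent.

Let $H_x$ be the set of vertices that lie on $P_{xy}$ for at least $\lambda t$ values of $y$. It is a subtree containing the root, and is the union of at most $1/\lambda$ paths from the root. Let $F_{xy}=P_{xy}-H_x$, which is a possibly empty final part of $P_{xy}$. As $x$ varies with $y$ fixed, the sets $H_x$ have congestion at most $\theta t$, and so do the paths $F_{xy}$. As $y$ varies with $x$ fixed, the paths $F_{xy}$ have congestion at most $\lambda t$.

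Choose $x_1,\dots,x_s\in[t]$ independently and uniformly. We want the following pairs of sets to be disjoint:
\begin{enumerate}
\item $H_{x_i}$ and $H_{x_j}$, for $i\ne j$;
\item $H_{x_i}$ and $F_{x_jx_l}$, for distinct $i,j,l$;
\item $F_{x_ix_j}$ and $F_{x_lx_p}$, for distinct two-element sets $\{i,j\}$ and $\{l,p\}$.
\end{enumerate}
In the first two cases, condition on all variables except $x_i$ and $x_j$, and split each $H$ into its paths from the root. By~\eqref{eq:collide}, the two sets meet with probability at most $32r^2s\,\theta^c/\lambda^2$. In the third case, each set depends on a variable on which the other does not. Conditioning on the remaining variables gives the bound $32r^2s\,\lambda^c$.

Both bounds are at most $32r^2s\,\theta^{c^2/3}\le s^{-4}$, and there are fewer than $s^4$ pairs. So some choice makes all the pairs disjoint.

For $i<j$, the paths $P_{x_ix_j}$ and $P_{x_jx_i}$ combine into a $(4r+1)$-zigzag from $H_{x_i}$ to $H_{x_j}$. Take a minimal subwalk between these two sets. Its interior lies in $F_{x_ix_j}\cup F_{x_jx_i}$. Adding each such interior to the corresponding $H_{x_i}$ gives $s$ disjoint, pairwise touching $(6r+1)$-clusters.\qed
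\end{proof}

We also need a theorem of Dvo\v{r}\'ak~\cite{Dv} (see also~\cite{NOnd}). For every $\alpha\in(0,1]$ there are $\nu>0$ and $d$ with the following property. Every sufficiently large graph with $N$ vertices and minimum degree at least $N^\alpha$ contains a subdivision of a complete graph of order at least $N^\nu$, with each edge subdivided at most $d$ times.

\begin{lemma}\label{lem:sparse}
Let $\D$ be thin. For all $r$ and $\varepsilon\in(0,1]$ there is $\delta>0$ such that the following holds for every $D\in\D$ with $n$ vertices, if $n$ is sufficiently large. Every family $\mathcal C$ of $r$-clusters with congestion at most $n^\delta$ has at most $n^\varepsilon|\mathcal C|$ touching pairs.
\end{lemma}

\begin{proof}
Take $\nu\le1$ and $d$ for $\alpha=\varepsilon/2$, and put $\delta=\varepsilon\nu/2$. Note that $|\mathcal C|\le n^2$. If there are too many touching pairs, then the graph they form on $\mathcal C$ has a subgraph of minimum degree greater than $n^\varepsilon$. This subgraph has between $n^\varepsilon$ and $n^2$ vertices. So it contains a subdivision of $K_t$ as above, with $t\ge n^{2\delta}$.

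Assign the subdividing vertices of each edge to one of its ends. Unite each branch cluster with the clusters assigned to it. We obtain $t$ pairwise touching $(d+1)(2r+1)$-clusters with congestion at most $n^\delta$. Lemma~\ref{lem:bramble} gives a wall or an $r'$-zigzag clique of order $n^{\Omega(1)}$, where $r'$ and the exponent depend only on $r$ and $\varepsilon$. For large $n$ this contradicts thinness.\qed
\end{proof}

\section{FPT Algorithm for Thin Classes}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Let $\D$ be a thin class of hierarchies. There is a function $f$ such that, after polynomial-time preprocessing of $D\in\D$, every instance of \wsp\ on $D$ with $k$ steps can be solved in time $f(k,\varepsilon)n^{1+\varepsilon}$, for every $\varepsilon>0$.
\end{theorem}

The idea is to give each user a few \emph{hubs}, so that every relation $u\le v$ is witnessed by a common hub. Lemma~\ref{lem:sparse} is used twice. It first shows that a linear program finds small sets of hubs. It then shows that the graph joining users to their hubs has sparse shallow minors.

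Give the $i$th arc of $D$ weight $2^i$. For $u\le v$, let $P_{uv}$ be the unique lightest directed path from $u$ to $v$. We call these paths \emph{canonical}. Every subpath of a canonical path is canonical.

\begin{lemma}\label{lem:halve}
Given $D\in\D$ and a nonempty set $X\subseteq U$, we can compute in polynomial time an integer $w$ and a set $Y\subseteq U$ with $|Y|\le|X|/4$ such that, for each $v\in U$, fewer than $w$ of the paths $P_{vx}$ with $x\in X$ avoid $Y$. Moreover $w=n^{o(1)}$, uniformly in $D$ and $X$. The same holds for the paths $P_{xv}$.
\end{lemma}

\begin{proof}
The two statements are symmetric, and we prove the first. For an integer $w\geq1$, a \emph{broom} $\beta$ consists of a root $v$ and $w$ paths $P_{vx}$ with distinct ends $x\in X$. Its \emph{load} $\ell_\beta(u)$ is the fraction of these paths that contain $u$. Consider the linear program
\[
\tau=\min\Big\{\sum_uy_u\ :\ y\ge0,\ \ \sum_u\ell_\beta(u)y_u\ge1\text{ for every broom }\beta\Big\}.
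\]
Write $y(P)$ for the sum of $y$ over the vertices of $P$. The constraints with root $v$ can be checked by summing the $w$ smallest values $y(P_{vx})$. So the program is solvable in polynomial time.

Put $\lambda=4(1+2\ln n)$. Take the least $w$ for which $\tau\le|X|/\lambda$; the value $|X|+1$ always qualifies. Let $y$ be optimal. For each $v$, fewer than $w$ paths $P_{vx}$ with $x\in X$ have $y(P_{vx})<1$. There are at most $n^2$ canonical paths with $y(P)\ge1$, and $y$ is a fractional hitting set for them. The greedy algorithm~\cite{Lo} finds a set $Y$ that meets them all, with $|Y|\le(1+2\ln n)\tau\le|X|/4$.

It remains to bound $w$. Fix $\varepsilon\in(0,1]$ and let $n$ be large. Suppose, for a contradiction, that $\tau>|X|/\lambda$ when $w=\lceil n^\varepsilon\rceil$. Then a broom exists, so $w\le|X|$ and $\tau\ge1$. Also $\tau\le|X|$, since the indicator vector of $X$ is feasible.

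\paragraph{Sampling brooms.}
By duality, some distribution on brooms has expected load at most $1/\tau$ at every vertex. Draw $b=\lceil\tau\rceil$ brooms independently. The total load at a vertex is a sum of independent variables in $[0,1]$, and has mean at most $2$. By the Chernoff bound it reaches $\lambda$ with probability at most $2^{-\lambda}<1/n$. Fix an outcome in which all total loads are below $\lambda$.

Form a bipartite graph whose \emph{nodes} are the $b$ brooms and the members of $X$. Join each broom to its $w$ ends. There are $bw\le n^2$ edges and at most $(\lambda+1)b$ nodes. Say that an edge \emph{uses} $u$ if the corresponding path contains $u$. Each vertex of $D$ is used by at most $\lambda w$ edges.

\paragraph{Sampling nodes.}
Keep each node independently with probability $p=w^{-2/3}$, and let $F$ be the induced subgraph. Put $K=\lceil4\log_2n\rceil$. The probability that $F$ has a matching of $K$ edges that all use a common vertex is at most $n(\lambda wp^2)^K\le n^{-3}$. Since $b\geq w/\lambda$, we also have
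\[
\mathbb E\big[\,|E(F)|-w^{1/4}|V(F)|\,\big]\ge pb\big(w^{1/3}-(\lambda+1)w^{1/4}\big)\ge1 .
\]
Outcomes with such a matching contribute at most $1/n$ to this expectation. So we can fix $F$ with no such matching and with $|E(F)|>w^{1/4}|V(F)|$.

\paragraph{Building clusters.}
Call a node \emph{heavy at $u$} if at least $K$ of its edges in $F$ use $u$. On each side of $F$, fewer than $K$ nodes are heavy at $u$, since otherwise we could choose a forbidden matching greedily. By K\H{o}nig's theorem, fewer than $K^2$ edges of $F$ use $u$ and have no end that is heavy at $u$.

For a node $x\in X$ of $F$, let $C_x$ consist of $x$ and the vertices at which $x$ is heavy. If $u\in C_x$, then $P_{ux}\subseteq C_x$, because all canonical paths through $u$ to $x$ end with $P_{ux}$.

For a broom $\beta$ of $F$ with root $v$, let $C_\beta$ consist of $v$, the vertices at which $\beta$ is heavy, and the paths $P_{vx}-C_x$ for $\beta x\in E(F)$. Each $P_{vx}-C_x$ is an initial part of $P_{vx}$. Hence $u\in C_\beta$ implies $P_{vu}\subseteq C_\beta$.

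All these sets are therefore $1$-clusters, and $C_\beta$ touches $C_x$ whenever $\beta x\in E(F)$. A vertex is the root of fewer than $\lambda$ of the brooms, so the congestion is at most $\lambda+1+2K+K^2=O(\log^2n)$. But there are more than $n^{\varepsilon/4}|V(F)|$ touching pairs. This contradicts Lemma~\ref{lem:sparse}.\qed
\end{proof}

Put $X_0=U$. While $X_i\neq\emptyset$, let $X_{i+1}$ be the union of the two sets that Lemma~\ref{lem:halve} gives for $X=X_i$. At most $1+\log_2n$ of the sets $X_i$ are nonempty. The \emph{rank} of $v$ is the largest $i$ with $v\in X_i$.

Call $z$ an \emph{out-hub} of $v$ if $v\le z$ and no vertex of $P_{vz}$ has larger rank than $z$. Define \emph{in-hubs} in the same way, using $P_{zv}$. The \emph{hub graph} $G$ has vertex set $U$ and joins each user to all its hubs other than itself.

\begin{lemma}\label{lem:hubs}
We have $u\le v$ if and only if some out-hub of $u$ is an in-hub of $v$. For every fixed $d$, we have $\nabla_d(G)\le n^{o(1)}$.
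\end{lemma}

\begin{proof}
If $u\le v$, take a vertex of largest rank on $P_{uv}$. The converse holds by transitivity.

A hub of $v$ of rank $i$ lies in $X_i$, and its canonical path to or from $v$ avoids $X_{i+1}$. By Lemma~\ref{lem:halve}, each user therefore has $n^{o(1)}$ hubs. Let $T_z$ be the set of users that have $z$ as a hub. If $v\in T_z$, then the canonical path witnessing this lies in $T_z$. So $T_z$ is a $1$-cluster with centre $z$.

Let $U_1,\dots,U_a$ be the branch sets of a depth-$d$ minor of $G$, and put $C_i=\bigcup_{z\in U_i}T_z$. Each edge of $G[U_i]$ corresponds to a directed path inside $C_i$, so $C_i$ is a $(d+1)$-cluster. A user lies in $C_i$ only if it has a hub in $U_i$, so the congestion is $n^{o(1)}$. If $z\in U_j$ is a hub of $v\in U_i$, then $v\in T_v\cap T_z\subseteq C_i\cap C_j$. Thus adjacent branch sets give touching clusters, and Lemma~\ref{lem:sparse} applies.\qed
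\end{proof}

Finally, we use a result of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite[Theorems 24 and 34]{NO}. For every $p$ there are an integer $d$ and a polynomial $\Phi_p$ with the following property. Given $G$ and $p$, one can colour $G$ with at most $\Phi_p(\nabla_d(G))$ colours, in time $O(\Phi_p(\nabla_d(G))\,|V(G)|)$, so that any $p$ colour classes induce a subgraph of tree-depth at most $p$. Such a subgraph has treewidth less than $p$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:alg}.}
The preprocessing computes the hubs. Given an instance, consider the structure on $U$ with the $k$ lists as unary relations, and with ``out-hub'' and ``in-hub'' as binary relations. Its underlying graph is $G$. By Lemma~\ref{lem:hubs}, $u<v$ is equivalent to
\[
u\ne v\ \wedge\ \exists z\,(z\text{ is an out-hub of }u\ \wedge\ z\text{ is an in-hub of }v).
\]
So the existence of a valid plan is expressed by an existential sentence with at most $p=k+k^2$ variables.

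Colour $G$ as above. The sentence is true if and only if it is true in the substructure induced by some set of at most $p$ colours. Each such substructure has treewidth less than $p$, and is handled by Courcelle's theorem~\cite{Co} in time $f'(k)n$, for some function $f'$. By Lemma~\ref{lem:hubs}, for fixed $k$ there are $n^{o(1)}$ sets of colours to try, and $G$ has at most $n^{1+o(1)}$ edges.\qed

\section{Hardness}\label{sec:hard}

An arbitrary class may contain obstructions only at widely spaced sizes, and may offer no way to construct them. We therefore use $\mathrm{FPT}\ne\mathrm{W[1]}$ in a form that applies to circuits and to almost all input lengths.

\medskip\noindent\textbf{Clique Hypothesis.} \emph{For every $c$ there is $k$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ decides whether an $N$-vertex graph has a clique of size $k$.}

\medskip\noindent
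By the standard reduction from 3-SAT to {\sc Clique}~\cite[Chap.~14]{Cy}, this follows from the corresponding form of the Exponential Time Hypothesis. Ganian {\em et al.}~\cite{Ga} use a non-uniform assumption for a similar purpose.

\begin{theorem}\label{thm:hard}
Let $\D$ be a subgraph-closed class of hierarchies that is not thin. If the Clique Hypothesis holds, then \wsp\ is not FPT on $\D$, even when all constraints are seniority constraints.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Together, Theorems~\ref{thm:alg} and~\ref{thm:hard} classify all subgraph-closed classes. They also show how far the treewidth condition of~\cite{CCGJR} can be relaxed.

\begin{corollary}
Assume the Clique Hypothesis. Let $\mathcal G$ be a subgraph-closed class of graphs, and let $\D$ consist of all Hasse diagrams whose underlying graph is in $\mathcal G$. Then \wsp\ is FPT on $\D$ if and only if the $n$-vertex graphs in $\mathcal G$ have treewidth $n^{o(1)}$.
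\end{corollary}

\begin{proof}
Classes of treewidth $n^{o(1)}$ are thin. Conversely, suppose that infinitely many graphs in $\mathcal G$ have treewidth at least $n^\varepsilon$. Treewidth $t$ forces a grid minor of order $t^{\Omega(1)}$~\cite{CC}. The grid of order $g^2+1$ contains the underlying graph of a wall of order $g$: use a separate column for each rung. That graph has maximum degree three, so every graph that has it as a minor contains a subdivision of it.

Orient this subdivision as a wall. A wall is a Hasse diagram, since no directed path returns to a row, and rungs that leave a row later also arrive later. Thus $\D$ is not thin, and Theorem~\ref{thm:hard} applies.\qed
\end{proof}

Crampton {\em et al.}~\cite{CCGJR} also propose studying preorders, in which distinct users may have equal standing. In an arbitrary digraph, let $u\le v$ still denote reachability. Write $u\sim v$ if $u\le v\le u$, and $u<v$ if $u\le v$ and $u\nsim v$. The next theorem is proved in Appendix~\ref{app:cycles}. It is the only result here that depends on the polynomial Directed Grid Theorem of the preprints~\cite{CILNS,LPZ}.

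\begin{theorem}\label{thm:cycles}
{\sc WSP}$(=,\neq,<,\sim,\nsim)$ is FPT on every thin class of digraphs. If the Clique Hypothesis holds, it is not FPT on any subgraph-closed class of digraphs that is not thin.
\end{theorem}

\section{Concluding Remarks}

On subgraph-closed classes, and under the Clique Hypothesis, seniority constraints are hard for exactly two reasons: walls and zigzag cliques of polynomial order. In their absence one algorithm succeeds, and it needs no knowledge of the class. Its dependence on $k$ is very large, and depends on how quickly the $o(1)$ terms decay. We make no claim of practical efficiency.

Closure under subgraphs is used only in the lower bound. Classes that lack it, such as the posets of bounded width~\cite{BGS}, can be tractable for other reasons. A natural next problem is to classify WSP on classes of orders that are closed only under taking induced suborders.

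\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{lemma}\label{lem:reduce}
There is a constant $a$ with the following property. Let $N\ge k\ge2$, and let $D$ contain a wall or an $r$-zigzag clique of order at least $N^a$. Then $D$ has an acyclic subgraph $D'$ such that, given $D'$ with suitable vertex labels, $k$-{\sc Clique} on $N$-vertex graphs reduces in polynomial time to {\sc WSP}$(<)$ on $D'$ with $O(rk^2)$ steps.
\end{lemma}

\begin{proof}
\emph{Walls.} Let $D'$ be the wall, and let $p(i,j)$ be the first vertex of $Q_{ij}$. The vertices $p(i,1),p(i,2),\dots$ occur in this order on $P_{i-1}$. The rung $Q_{ij}$ ends before $p(i+1,j)$ and after $p(i+1,j-1)$, whenever these exist. It follows that, in $D'$,
\[
p(i,j)\le p(i',j')\iff i\le i'\text{ and }j\le j' .
\]

In {\sc Grid Tiling with $\le$}, we are given sets $S_{ij}\subseteq[M]^2$ for $i,j\in[\kappa]$. We must choose $(x_{ij},y_{ij})\in S_{ij}$ such that $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$ throughout. There is a polynomial-time reduction from $k$-{\sc Clique} with $\kappa=O(k)$ and $M=N^{O(1)}$~\cite[Sec.~14.4]{Cy}. Create steps $s_{ij}$ with
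\[
L(s_{ij})=\{p((j-1)M+x,\ (i-1)M+y):(x,y)\in S_{ij}\}.
\]
Add the constraints $(<,s_{ij},s_{i+1,j})$ and $(<,s_{ij},s_{i,j+1})$. These express exactly the required inequalities, and a wall of order $\kappa M$ suffices.

\medskip\noindent\emph{Zigzag cliques.} Fix one arc between each two clusters. This defines a tournament on the clusters. Reserve a cluster for each $\xi\in[k]\times[N]$, and four further clusters for each pair $\{\xi,\zeta\}$ of such indices. Among any four clusters there are three with arcs $A_1\to A_2\leftarrow A_3$. Join the trees of $\xi$ and $\zeta$ by a path through $A_1,A_2,A_3$, using the fixed arcs and the trees of the clusters.

This path has at most $12r+4$ legs. It traverses one arc forwards and a later arc backwards. So it has an internal vertex $e_{\xi\zeta}\in A_2$ that both adjacent arcs of the path enter. Let $D'$ be the union of these paths and of the trees reserved for the indices $\xi$. Let $E$ be the set of all $e_{\xi\zeta}$.

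The components of $D'-E$ are trees $T_\xi$, one for each $\xi$, each with at least two vertices. Each $e_{\xi\zeta}$ is a sink of $D'$, with one in-neighbour in $T_\xi$ and one in $T_\zeta$. Hence comparable users outside $E$ lie in the same tree, and all users below $e_{\xi\zeta}$ lie in $T_\xi\cup T_\zeta$.

Choose a source $c_\xi$ of $T_\xi$, and put $\ell=28r+9$. The path from $c_\xi$ through $T_\xi$ to $e_{\xi\zeta}$ has at most $4r+2(12r+4)<\ell$ maximal legs. It begins and ends with forward arcs, so their number is odd. We can add two legs by first visiting an out-neighbour of $c_\xi$ in $T_\xi$ and returning. So there is a sequence
\begin{equation}\label{eq:fence}
c_\xi<u_1>u_2<\dots>u_{\ell-1}<e_{\xi\zeta}\qquad\text{with all }u_i\notin E .
\end{equation}
Conversely, the $u_i$ in any such sequence from $c_\xi$ to a member of $E$ all lie in $T_\xi$. That member of $E$ must therefore have $\xi$ as one of its indices.

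Let $H$ be a graph on $[N]$. For $i\in[k]$, create a step $s_i$ with list $\{c_{(i,x)}:x\in[N]\}$. For $i<j$, create a step $s_{ij}$ with list $\{e_{(i,x)(j,y)}:xy\in E(H)\}$. Connect each of $s_i$ and $s_j$ to $s_{ij}$ by $\ell-1$ new steps with list $V(D')\setminus E$, constrained as in~\eqref{eq:fence}. An assignment $s_i\mapsto c_{(i,x_i)}$ extends to a valid plan if and only if $x_ix_j\in E(H)$ for all $i<j$. We have used at most $3(kN)^2$ clusters.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}
There are $r$, $\varepsilon>0$ and infinitely many $D\in\D$ that contain a wall or an $r$-zigzag clique of order $t\ge n^\varepsilon$. For each of them put $N=\lfloor t^{1/a}\rfloor$. Then $N$ takes infinitely many values, and $n\le(N+1)^{a/\varepsilon}$.

Suppose that {\sc WSP}$(<)$ is FPT on $\D$, and fix $k$. For each of these $N\geq k$, the subgraph $D'$ of Lemma~\ref{lem:reduce} belongs to $\D$. Build the labelled $D'$ into a circuit that runs the reduction and then the algorithm. This circuit decides $k$-{\sc Clique} on $N$-vertex graphs. Its size is at most $f'(k)N^{c}$ for some function $f'$ and a constant $c$ independent of $k$. So for every $k$ there are infinitely many $N$ for which size $N^{c+1}$ suffices. This contradicts the Clique Hypothesis.\qed

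\section{Proof of Theorem~\ref{thm:cycles}}\label{app:cycles}

Appendix~\ref{app:hard} does not assume that $D$ is acyclic, and it produces acyclic subgraphs. So the lower bound is unchanged.

For the algorithm, let the time of a vertex be the position of its strong component in a topological order of the components. The proof of Lemma~\ref{lem:lanes} then holds as written. In Lemmas~\ref{lem:collide}--\ref{lem:hubs}, acyclicity is otherwise used only to prove~\eqref{eq:strict}. That argument works whenever every strong component carries fewer than $\gamma^3N^2/4$ points. We show how to arrange this, using three facts.
\begin{enumerate}
\item A digraph with no cylindrical grid of order $j$ as a butterfly minor has directed treewidth $j^{O(1)}$~\cite[Theorem 1]{LPZ}; see also~\cite{CILNS}.
\item If a butterfly minor of $D$ has in- and out-degrees at most two and total degrees at most three, then $D$ contains a subdivision of it (see~\cite{HKMM}).
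\item A vertex-weighted digraph of directed treewidth at most $\kappa$ has a set of at most $\kappa+1$ vertices whose deletion leaves no strong component with more than half of the weight. Otherwise the heavy components would form a haven of order $\kappa+2$, contrary to~\cite[(3.1)]{JRST}.
\end{enumerate}

In Lemma~\ref{lem:collide}, suppose that $D$ has no wall of order $g$. The cylindrical grid of order $g^2+1$ contains such a wall. By the first two facts, every subgraph of $D$ has directed treewidth at most $\kappa=(2g)^{O(1)}$.

Locate the points as before, compute $\gamma$ with $\rho/2$ in place of $\rho$, and put $\sigma=\gamma^3/4$. Weight each vertex by its number of points. Repeatedly apply the third fact to strong components of weight at least $\sigma N^2$. There are at most $1+\log_2(1/\sigma)$ levels of recursion, each with at most $1/\sigma$ components. So the set $Z$ of deleted vertices has size at most $2(\kappa+1)/\sigma^2=(2g/\rho)^{O(1)}$.

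Replace every path that meets $Z$ by an empty path. This destroys at most $2|Z|\theta N^2$ points, which is at most $\rho N^2/2$ if $C$ is large enough. The rest of the proof of Lemma~\ref{lem:collide} now applies in $D-Z$ and gives a wall, a contradiction. Thus Lemmas~\ref{lem:lanes}--\ref{lem:hubs} hold for arbitrary digraphs.

Finally, choose a representative $z$ of each strong component. Record in a third binary relation that $z$ is a hub of every member of its component. Each user gains at most one hub and each $T_z$ remains a $1$-cluster, so the bound on $\nabla_d(G)$ persists. Now $u\sim v$ and $u\nsim v$ say that the two representatives are equal or distinct, and $u<v$ says that $u\le v$ and $u\nsim v$. All three conditions are existential, so the proof of Theorem~\ref{thm:alg} applies with $O(k^2)$ variables.\qed

\end{document}
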